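# A complete pseudo-spherical surface in $\mathbb R^N$ can admit a Bäcklund transformation with small angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proved that Hilbert's theorem does not extend to Bäcklund pairs of high codimension. For every finite $r\ge2$ and every sufficiently small angle $\sigma$, a Euclidean space of sufficiently large dimension contains two complete immersed pseudo-spherical surfaces of class $C^r$ related by a Bäcklund transformation with angle $\sigma$. Both are Cartan surfaces. For the right angle the answer is opposite: in no $\mathbb R^N$ does a complete Cartan surface belong to a Bianchi pair of class $C^3$.

**Keywords:** pseudo-spherical surface, Bäcklund transformation, Bianchi transformation, Hilbert's theorem, conjugate net

**UDC** 514

## 1 Introduction

This paper concerns the global theory of Bianchi–Bäcklund transformations of two-dimensional surfaces in $\mathbb R^N$, $N\ge4$. The local theory was begun by Aminov and Sym [1] and developed by Gorkavyy and Nevmerzhitska, see [6], [7], [9] and the survey [8]. We use their definition, with the distance normalized to one.

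**Definition 1.** Two immersions $F,\tilde F$ of a connected surface into $\mathbb R^N$ are related by a *Bäcklund transformation with angle* $\sigma\in(0,\pi/2]$ if at every point

(B1) the vector $e=\tilde F-F$ is tangent to both surfaces;

(B2) $|e|=1$;

(B3) the two tangent planes meet along $e$ at the angle $\sigma$.

For $\sigma=\pi/2$ one speaks of a *Bianchi transformation*.

Both surfaces then have Gauss curvature $-\sin^2\sigma$, see [6] and Section 2. In $\mathbb R^3$ neither can be complete, by Hilbert's theorem [11]. In higher codimension the whole Lobachevsky plane does have isometric immersions: into $\mathbb R^6$ [2], into $\mathbb R^5$ [14] and, as was shown recently, into $\mathbb R^4$ [13], [10]. Those constructions exploit the fact that the isometry equations have more unknowns than equations.

Conditions (B1)–(B3) leave no such freedom. In every codimension they lead to a determined hyperbolic system, which takes the place of the sine-Gordon equation. A generic pseudo-spherical surface in $\mathbb R^4$ has no Bianchi transformation [1], [7], and one that lies in no $\mathbb R^3$ has at most one [9]. It is therefore natural to ask whether Hilbert's theorem survives for surfaces that carry a Bäcklund transformation. To my knowledge, neither a complete example nor an obstruction was known for any $N\ge4$.

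As in [9], a surface is a *Cartan surface* if it carries a conjugate net and its point codimension (the dimension of the first normal space) equals two everywhere. The main result is the following.

**Theorem 1.** *Let $r\ge2$ be an integer and let $1-\frac1{r+7}<\cos\sigma<1$. Then for some $N=N(r,\sigma)$ there exist immersions $F,\tilde F:\mathbb R^2\to\mathbb R^N$ of class $C^r$, related by a Bäcklund transformation with angle $\sigma$, whose induced metrics are both complete. Both are Cartan surfaces with bounded second fundamental form, and the two metrics are uniformly equivalent.*

Thus a Bäcklund transformation can map one entire Lobachevsky plane onto another without singularities. Some restriction on the angle is necessary.

**Theorem 2.** *Let immersions $F,\tilde F$ of class $C^3$ into $\mathbb R^N$, with $N$ arbitrary, be related by a Bianchi transformation. If $e$ is nowhere an asymptotic direction of $F$, in particular if $F$ is a Cartan surface, then $F$ is not complete.*

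We do not estimate $N$. The case $N=4$, the intermediate angles and the class $C^\infty$ are not settled by Theorem 1.

The proof of Theorem 1 starts from a homogeneous conjugate net whose Laplace equation is of Euler–Poisson–Darboux type [4]. Averaging its solutions over the affine group, as in Calderón's reproducing formula [3], and discretizing the average, as in [5], gives approximate Bäcklund pairs. Finitely many coordinate directions are used over and over, an idea familiar from [2], [14]. The main point is to make the approximate pair exact. Errors of high frequency are removed by integration along characteristics. The remaining errors are removed by changing the data on the ideal boundary, which is possible because products of solutions of the Laplace equation approximate arbitrary functions (Lemma 4).

## 2 Bäcklund transformation and intrinsic geometry

Put $k=\cos\sigma$, $s=\sin\sigma$. On the universal cover choose unit vectors $f,\tilde f$ orthogonal to $e$, tangent to $F,\tilde F$ respectively, with $\langle f,\tilde f\rangle=k$. Since $\langle de,e\rangle=0$, there are 1-forms $\omega,\varphi,\psi$ such that
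$$dF=\omega e+\varphi f,\qquad d\tilde F=\omega e+\psi\tilde f,\qquad de=\psi\tilde f-\varphi f. \tag{1}$$
The connection forms of the two surfaces are $\langle de,f\rangle=k\psi-\varphi$ and $\langle de,\tilde f\rangle=\psi-k\varphi$. Hence
$$d\omega=k\psi\wedge\varphi,\qquad d\varphi=\omega\wedge(k\psi-\varphi),\qquad d\psi=\omega\wedge(\psi-k\varphi). \tag{2}$$
It follows that $d(k\psi-\varphi)=s^2\omega\wedge\varphi$ and $d(\psi-k\varphi)=s^2\omega\wedge\psi$, so both curvatures equal $-s^2$.

**Proof of Theorem 2.** Suppose that $F$ is complete and pass to the universal cover. For $k=0$, equations (2) give functions $\rho,u,v$ with
$$\omega=-d\rho,\qquad \varphi=e^{\rho}dv,\qquad \psi=e^{-\rho}du .$$
By completeness, $(\rho,v)$ is a diffeomorphism onto $\mathbb R^2$. The hypothesis on $e$ means that $\psi\wedge\varphi\ne0$. Changing the sign of $\tilde f$ if necessary, we may assume that $u=u(\rho,v)$ has positive $\rho$-derivative.

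Put $u_+(v)=\sup_\rho u(\rho,v)$; this function is lower semicontinuous. From now on we use $(u,v)$ as coordinates. Then $\rho_u>0$, and $\rho\to\infty$ as $u\uparrow u_+(v)$.

The identities $F_{uv}=F_{vu}$ and $e_{uv}=e_{vu}$ give
$$f_u=e^{-2\rho}\rho_v\tilde f,\qquad \tilde f_v=-e^{2\rho}\rho_u f .$$
Hence $\langle f_v,e\rangle=e^\rho$, $\langle f_v,\tilde f\rangle=e^{2\rho}\rho_u$ and $(|f_v|^2)_u=2\rho_u(\rho_{vv}-2\rho_v^2)$. For $\mathcal H=|f_v|^2+\rho_v^2$ we obtain
$$\mathcal H_u=2(\rho_u\rho_v)_v-4\rho_u\rho_v^2,\qquad \mathcal H\ge e^{2\rho}+e^{4\rho}\rho_u^2+\rho_v^2 . \tag{3}$$

Assume first that $u_+\equiv\infty$. Let $\zeta=1-v^2$ and integrate over $|v|\le1$, for $u$ so large that $\rho\ge0$ there. By (3),
$$\frac d{du}\int\zeta^4\mathcal H=-\int\rho_u\,(8\zeta^3\zeta'\rho_v+4\zeta^4\rho_v^2)\le4\frac d{du}\int\zeta^2\zeta'^2\rho .$$
Thus $\int\zeta^4e^{2\rho}\le C+C(\int\zeta^4e^{2\rho})^{1/2}$. This contradicts $\rho\uparrow\infty$.

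Assume now that $u_+(v_0)<\infty$ for some $v_0$. For large $c\ge1$, the function $u_+(v)+c|v-v_0|$ attains its minimum over $|v-v_0|\le1$ at an interior point $v_1$. With $u_1=u_+(v_1)$ we have $u_+(v)\ge u_1-c|v-v_1|$ near $v_1$. Hence, for small $\delta>0$, the triangle
$$u_1-\delta\le u<u_1,\qquad 2c|v-v_1|\le u_1-u$$
lies in the coordinate domain and above the level curve $e^{2\rho}=4c$. In this triangle $2|\rho_u\rho_v|\le\mathcal H/(4c)$.

By (3), the $u$-derivative of the integral of $\mathcal H$ over a slice $u=\mathrm{const}$ is at most $-1/(4c)$ times the sum of the values of $\mathcal H$ at the ends of the slice. So these integrals are bounded, and $\mathcal H$ is integrable along the lateral sides. Since $\rho_u^2+\rho_v^2\le\mathcal H$, the function $\rho$ is bounded on the sides, and then on the whole triangle. But $\rho(u,v_1)\to\infty$ as $u\uparrow u_1$. Theorem 2 is proved.

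## 3 Fundamental equations of a Bäcklund pair

From now on $r$ and $\sigma$ are as in Theorem 1, and $n=r+6$. Let $a$ be the largest integer smaller than $1/(1-k)$. Then $a\ge n+1$ and $(1-1/a)^2<k^2<1-1/a$. So there is a real number $b>a$ with
$$k^2=\Big(1-\frac1a\Big)\Big(1-\frac1b\Big).$$
Define $p,q>0$ by $p^2=a(a+b)/(b-1)$ and $q^2=b(a+b)/(a-1)$. Then $p<q$ and
$$kpq=a+b,\qquad kbp=(a-1)q,\qquad kaq=(b-1)p. \tag{4}$$

We work on the half-plane $\Pi=\{(u,v):u>v\}$, with the notation
$$t=u-v,\quad x=\tfrac12(u+v),\quad D=t\partial_t,\quad \partial=t\partial_x,\quad D_\pm=D\pm\tfrac12\partial .$$
Thus $D_+=t\partial_u$, $D_-=-t\partial_v$ and $\partial D=(D-1)\partial$.

For a word $I$ in $D,\partial$, let $w^I$ be the corresponding derivative of $w$. Let $\mathcal X_j$ be the space of functions with finite norm $\|w\|_j=\max_{|I|\le j}\|w^I\|_{L^\infty}$. Vectors carry the Euclidean norm and matrices the Hilbert–Schmidt norm. *Constants denoted by $C$ depend only on $r$ and $\sigma$, unless further arguments are shown. They never depend on $N$.*

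By (4), the *model forms*
$$\omega_0=\frac{a\,du+b\,dv}t,\qquad \psi_0=\frac{p\,du}t,\qquad \varphi_0=-\frac{q\,dv}t$$
satisfy (2). The metric $\omega_0^2+\varphi_0^2$ has constant coefficients in $dx/t$, $dt/t$, so it is complete. We have $\omega_0=A_0\psi_0+B_0\varphi_0$, where $A_0=a/p$, $B_0=-b/q$, and
$$A_0+kB_0=1/p,\qquad B_0+kA_0=-1/q. \tag{5}$$

Fix unit vectors $\mathbf e,\mathbf f,\tilde{\mathbf f}\in\mathbb R^N$ with $\mathbf e\perp\mathbf f,\tilde{\mathbf f}$ and $\langle\mathbf f,\tilde{\mathbf f}\rangle=k$. Let $G_*$ be their Gram matrix and $\mathcal N$ their orthogonal complement. Our unknown is
$$U=(\vartheta,R_+,R_-,X,Y,P,Q).$$
Here $\vartheta$ and $R_\pm=A\pm B$ are real functions with $(\vartheta,A,B)$ close to $(0,A_0,B_0)$. The functions $X,Y$ take values in $\mathcal N$, and $P,Q$ in $\mathfrak{so}(\mathcal N)$. Put
$$\omega=\cos\vartheta\,\omega_0+\sin\vartheta\,\varphi_0,\qquad \varphi=-\sin\vartheta\,\omega_0+\cos\vartheta\,\varphi_0,\qquad \psi=(\omega-B\varphi)/A,$$
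$$\mu=-B\psi-A\varphi,\qquad \Gamma=(P\,dx+Q\,dt)/t,\qquad \Theta=d\vartheta+(k\psi_0-\varphi_0)-(k\psi-\varphi).$$
Let $D_1,D_2$ be the vector fields dual to $\psi,\varphi$. For the model forms, $D_1=D_+/p$ and $D_2=D_-/q$. Define an $\mathfrak{so}(N)$-valued 1-form $\Omega=\Omega(U)$, with $\mathcal N$-block $\Gamma$, by
$$\begin{aligned}\Omega\mathbf e&=\psi\tilde{\mathbf f}-\varphi\mathbf f,\\ \Omega\mathbf f&=(\varphi-k\psi)\mathbf e+\mu(\tilde{\mathbf f}-k\mathbf f)+\varphi Y,\\ \Omega\tilde{\mathbf f}&=(k\varphi-\psi)\mathbf e-\mu(\mathbf f-k\tilde{\mathbf f})+\psi X .\end{aligned} \tag{6}$$

The fundamental equations are the intrinsic and Gauss equations
$$\Theta(D)=0,\qquad (D_1\mp D_2)R_\pm=(1\pm k)(1+R_\pm^2)-s^{-2}\langle X,Y\rangle, \tag{7}$$
the Codazzi equations
$$\begin{aligned}D_1Y+\Gamma(D_1)Y&=(A+2kB)Y+AX,\\ D_2X+\Gamma(D_2)X&=-(B+2kA)X-BY,\end{aligned} \tag{8}$$
and the Ricci equation
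$$d\Gamma+\Gamma\wedge\Gamma=ks^{-2}(YX^T-XY^T)\,\psi\wedge\varphi . \tag{9}$$

**Lemma 1.** *Let $U\in\mathcal X_r$ satisfy (7)–(9), and let $\|\vartheta\|_1+\|A-A_0\|_1+\|B-B_0\|_1$ be sufficiently small. Then $U$ determines a pair $F,\tilde F$ with all the properties stated in Theorem 1.*

**Proof.** The connection form of the coframe $(\omega,\varphi)$ is $k\psi-\varphi+\Theta$, and the curvature is $-s^2$. Therefore the three equations (2) hold with the additional terms
$$\Theta\wedge\varphi,\qquad \omega\wedge\Theta,\qquad (\omega\wedge\Theta-d\Theta)/k$$
on their right-hand sides. Substitute them into the differential of $\omega=A\psi+B\varphi$. The terms without $\Theta$ cancel, because the two equations for $R_\pm$ give
$$D_1B-D_2A=k(1+A^2+B^2)+2AB .$$
What remains is
$$d\Theta=\beta\wedge\Theta,\qquad \beta=\omega+k(B\omega+\varphi)/A .$$
For the model forms, $\beta=dt/t$. By (7), $\Theta=y\,dx/t$ with $y$ bounded, and then $Dy=(1+\beta(D))y$. The coefficient is close to $2$, so $y=0$. Thus (2) holds, and
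$$d\varphi=-(A+kB)\psi\wedge\varphi,\quad d\psi=-(B+kA)\psi\wedge\varphi,\quad \psi\wedge\mu=-\omega\wedge\varphi,\quad \varphi\wedge\mu=-\omega\wedge\psi .$$

Differentiating (6) with these identities, we find that $d\Omega+\Omega\wedge\Omega$ annihilates $\mathbf e$. Its $(\mathbf f,\tilde{\mathbf f})$-component vanishes exactly when
$$D_1A-D_2B=1+A^2+B^2+2kAB-s^{-2}\langle X,Y\rangle, \tag{10}$$
which is the half-sum of the equations for $R_\pm$. The vanishing of its other components is (8) and (9).

So $\Omega=O^{-1}dO$ for an orthogonal matrix function $O$ of class $C^r$. Put $(e,f,\tilde f)=(O\mathbf e,O\mathbf f,O\tilde{\mathbf f})$. The same identities show that $\omega e+\varphi f$ is closed. Let $F$ be its primitive and $\tilde F=F+e$. Then (1) holds, and with it (B1)–(B3).

The metric of $F$ is $\omega_0^2+\varphi_0^2$. The metric $\omega^2+\psi^2$ of $\tilde F$ is uniformly equivalent to it, because $A,B$ are close to nonzero constants. The second fundamental forms are bounded by (6). That of $F$ satisfies
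$$\mathrm{II}(D_1,D_2)=0,\qquad \mathrm{II}(D_1,D_1)=A(\tilde f-kf),\qquad \mathrm{II}(D_2,D_2)=OY-A(\tilde f-kf).$$
By (10), $\langle X,Y\rangle>0$. Hence $Y\neq0$ and $F$ is a Cartan surface. The same argument, with $X$ in place of $Y$, applies to $\tilde F$. The lemma is proved.

Evaluate (9) on $(D,\partial)$ and divide each equation by the coefficient of $D$. The system becomes $\Phi(U)=0$, with one equation for each component $U_i$ other than $Q$:
$$\Phi_i(U)=DU_i+\lambda_i(\vartheta,A,B)\,\partial U_i+g_i(U). \tag{11}$$
The equation for $P$ contains in addition the term $-\partial Q$. The functions $g_i$ are smooth in $\vartheta,A,B$ and at most quadratic in the other variables, with bounds independent of $N$.

Call $U_0$ *standard* if $\vartheta=0$, $A=A_0$, $B=B_0$ and $Q=0$. Let $L$ be the linearization of $\Phi$ at a standard $U_0$. On variations with zero $Q$-component,
$$L=T-K,\qquad T=\operatorname{diag}(D+\lambda_i\partial+c_i+S_i). \tag{12}$$
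Here $K$ is multiplication by a matrix with zero diagonal blocks, depending on $U_0$ and $\partial U_0$. The matrices $S_i$ are skew-symmetric: they equal $\pm P_0/2$ for $Y,X$ and vanish otherwise. The other coefficients are:

| component | $\vartheta$ | $R_\pm$ | $Y$ | $X$ | $P$ |
|---|---|---|---|---|---|
| $\lambda_i$ | $0$ | $\frac{q\pm p}{2(q\mp p)}$ | $\frac12$ | $-\frac12$ | $0$ |
| $c_i$ | $-1$ | $-2+O(\Phi(U_0))$ | $a-2$ | $b-2$ | $-1$ |

For $\vartheta$ this follows from $\partial_\vartheta(k\psi-\varphi)=\beta$. For $R_\pm$ it follows from (5), which gives $(D_1\mp D_2)\ln t=(1\pm k)R_\pm$. In the linearized equation for $R_\pm$, the variations of $\vartheta$ and $R_\mp$ enter only through the normalizing factor, so their coefficients are multiples of components of $\Phi(U_0)$.

The equation for $\vartheta$ does not contain $P$. The equation for $P$ does not contain $\vartheta$, since $\psi\wedge\varphi=\omega_0\wedge\varphi_0/A$. Hence *$K$ couples only components with different speeds $\lambda_i$.*

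## 4 Linear equations on the half-plane

**Lemma 2.** *Let $j\ge1$ and $T=D+\lambda\partial+c+S$. Suppose that $S\in\mathcal X_j$ is skew-symmetric, and that $\lambda,c$ are sufficiently close in $\mathcal X_j$ to constants $\lambda_0,c_0$ with $c_0\notin[0,j]$.*

*(i) For bounded $h$, the equation $Tw=h$ has a unique bounded solution. The operator $T^{-1}$ is bounded on $\mathcal X_i$ for $0\le i\le j$.*

*(ii) If $T'$ is another such operator, $\lambda_0'\ne\lambda_0$ and $K\in\mathcal X_j$, then $T'^{-1}KT^{-1}$ is bounded from $\mathcal X_{i-1}$ to $\mathcal X_i$ for $1\le i\le j$.*

*The bounds do not depend on the dimension.*

**Proof.** (i) Parametrize the integral curves of $D+\lambda\partial$ by $\ln t\in\mathbb R$. Integrate along them from $-\infty$ if $c_0>j$, and from $+\infty$ if $c_0<0$. The matrix $S$ does not affect lengths, so this gives the unique bounded solution. Differentiating the equation, we get
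$$(T-i+i\,\partial\lambda)\,\partial^iw=\partial^ih+\text{terms linear in }w,\dots,\partial^{i-1}w .$$
The coefficient $c-i+i\,\partial\lambda$ is bounded away from zero and has the sign of $c_0$. So the derivatives $\partial^iw$ are estimated by induction, first for solutions with zero data on a line $t=t_0$ and then in the limit. Derivatives containing $D$ are found from the equation.

(ii) By mollification it suffices to prove the estimate for $h\in\mathcal X_i$. Let $w=T^{-1}h$, $z=T'^{-1}Kw$ and
$$y=\partial z-\frac{Kw}{\lambda'-\lambda}.$$
In $(T'-1+\partial\lambda')y$ the terms $K\partial w$ cancel. What is left is a linear expression in $h,w,z$ with coefficients in $\mathcal X_{j-1}$. The argument of (i) gives $\|y\|_{i-1}\le C\|h\|_{i-1}$. This bounds $\partial z$ in $\mathcal X_{i-1}$, and the equation for $z$ then bounds $Dz$. The lemma is proved.

For the model forms, the vector $e$ has to satisfy a Laplace equation $\mathcal De=0$ (see Section 6), where
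$$\mathcal D=(D_++a-1)(D_-+b)-a(b+1)=(D-1)(D+a+b)+\tfrac{b-a}2\,\partial-\tfrac14\partial^2 . \tag{13}$$

**Lemma 3.** *The operator $\mathcal D$ has a bounded linear right inverse $\mathcal X_{n-2}\to\mathcal X_{n-1}$.*

**Proof.** If $w\in\mathcal X_2$ and $\mathcal Dw=h$, then
$$w=(D_-+b)^{-1}(D_++a-1)^{-1}\big(h+a(b+1)w\big).$$
Repeated use of Lemma 2(ii) gives
$$\|w\|_{n-1}\le C(\|h\|_{n-2}+\|w\|_0). \tag{14}$$
Next, $\mathcal D\partial^2=\partial^2\mathcal D'$, where
$$\mathcal D'=t^{-2}\mathcal Dt^2=(D_++a+1)(D_-+b+2)-a(b+1).$$
Since $a(b+1)<(a+1)(b+2)$, a Neumann series inverts $\mathcal D'$ on $\mathcal X_0$. As in (14), the inverse maps $\mathcal X_{n-2}$ boundedly into $\mathcal X_{n-1}$.

Let $J=(1-\ell^2\partial^2)^{-1}$ be convolution in $x$ with $(2\ell t)^{-1}e^{-|x|/(\ell t)}$, where $\ell\ge1$. It commutes with $\partial$, and $[D,J]=2(J-1)J$. Hence $J$, $\ell\partial J$ and $\ell^2\partial^2J$ are bounded on $\mathcal X_{n-2}$ uniformly in $\ell$. By Lemma 2, the operators
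$$\mathcal G_i=[(D-1-i)(D+a+b-i)]^{-1},\qquad i=0,1,2,$$
are also bounded there, and $\partial^i\mathcal G_0=\mathcal G_i\partial^i$. For $w=\mathcal G_0Jh-\ell^2\partial^2\mathcal D'^{-1}Jh\in\mathcal X_{n-3}$, formula (13) gives
$$\mathcal Dw=h+\big(\tfrac{b-a}2\,\mathcal G_1\partial-\tfrac14\mathcal G_2\partial^2\big)Jh .$$
The last term has norm at most $C\ell^{-1}\|h\|_{n-2}$ in $\mathcal X_{n-2}$. For large $\ell$, another Neumann series and (14) give the required inverse. The lemma is proved.

## 5 Products of solutions of the Laplace equation

Let $\kappa(y)=y^a(1-y)^b$ on $[0,1]$ and $\kappa=0$ elsewhere. For $\eta\in L^1(\mathbb R)$ put
$$E_\eta(u,v)=\int\eta(\tau)\,\kappa\Big(\frac{\tau-v}t\Big)d\tau .$$
The fields $D_+$ and $D_-$ act on the kernel as $-y\,\partial_y$ and $(1-y)\partial_y$. The first expression in (13) then gives $\mathcal DE_\eta=0$.

For $|I|\le n$, the derivative $E_\eta^I$ is the same integral with another kernel $\kappa_I$, supported in $[0,1]$. Since $a,b\ge n+1$, this kernel is Lipschitz and $\kappa_I'$ has bounded variation. In particular $\|E_\eta\|_n\le C\|\eta\|_{L^1}$.

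Let $\mathcal A=L^1((1+\tau^2)d\tau)$, and let $\mathcal A_0$ be the subspace where $\int\eta=\int\tau\eta=0$. Each $\eta\in\mathcal A_0$ equals $\chi''$ with $\|\chi\|_{L^1}\le\|\eta\|_{\mathcal A}$. Integration by parts gives
$$|E_\eta^I|\le\min\Big\{t\int|\eta(v+ty)|\,|\kappa_I(y)|\,dy,\ \ t^{-1}\int|\chi(v+ty)|\,|d\kappa_I'(y)|\Big\}. \tag{15}$$
Put $dm=dv\,dt/t$ and $\|H\|_*=\sum_{|I|\le n}\int|H^I|\,dm$. Using the first bound in (15) for $t\le1$ and the second for $t\ge1$, we obtain
$$\|E_\eta\|_*\le C\|\eta\|_{\mathcal A},\qquad \|E_\eta E_{\eta'}\|_*\le C\|\eta\|_{\mathcal A}\|\eta'\|_{L^1}\qquad(\eta\in\mathcal A_0). \tag{16}$$
Plancherel's theorem in $v$ gives
$$\int|E_\eta^I|^2dm=c_I\int|\hat\eta(\xi)|^2\xi^{-2}d\xi, \tag{17}$$
with finite constants $c_I$ independent of $\eta$.

Call $E_\eta$ *elementary* if $\eta\in C_c^\infty\cap\mathcal A_0$.

**Lemma 4.** *Every $g\in C_c^\infty(\Pi)$ is a limit, in the norm $\|\cdot\|_*$, of finite linear combinations of squares of elementary solutions.*

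**Proof.** We first find $\varkappa\in L^1((1+\tau^2)(1+\tau'^2)\,d\tau\,d\tau')$, supported in $\tau<\tau'$, such that
$$g=\iint\varkappa(\tau,\tau')\,\kappa\Big(\frac{\tau-v}t\Big)\kappa\Big(\frac{\tau'-v}t\Big)\,d\tau\,d\tau' . \tag{18}$$
Let $\nu=b-a>0$ and $\varpi(z)=(z-\tau)(z-\tau')$. Put
$$\mathcal I_i[\varkappa]=\iint_{v<\tau<\tau'<u}\varkappa\,\varpi(v)^i\varpi(u)^{i+\nu}\,d\tau\,d\tau',\qquad \mathcal B_i=\partial_u\partial_v+\frac2t\big(i\,\partial_u-(i+\nu)\partial_v\big).$$
Then (18) reads $\mathcal I_a[\varkappa]=t^{2(a+b)}g$. The algebraic identity
$$\varpi'(u)\varpi'(v)+\frac2t\big(\varpi(v)\varpi'(u)-\varpi(u)\varpi'(v)\big)=-(\tau-\tau')^2$$
shows that $\mathcal B_i\mathcal I_i[\varkappa]=-i(i+\nu)\,\mathcal I_{i-1}[(\tau-\tau')^2\varkappa]$ for $i\ge1$. Since $a$ is an integer, the operator $\mathcal B=t^{-\nu}\partial_v\mathcal B_1\cdots\mathcal B_a$ satisfies
$$\mathcal B\,\mathcal I_a[\varkappa]=c\int_v^u(\tau'-v)^{2a}\varkappa(v,\tau')\,(u-\tau')^\nu\,d\tau',\qquad c\ne0 .$$

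Equate the right-hand side to $g_*=\mathcal B(t^{2(a+b)}g)\in C_c^\infty(\Pi)$. This is an Abel equation. It is solved by taking $(u-v)^{2a}\varkappa(v,u)$ to be a constant multiple of the Riemann–Liouville derivative $\partial_u^{\nu+1}g_*$. The resulting $\varkappa$ is smooth, vanishes near the diagonal and for $\tau$ outside a compact interval, and is $O(\tau'^{-2a-\nu-2})$ as $\tau'\to\infty$.

The function $\mathcal I_a[\varkappa]-t^{2(a+b)}g$ is smooth, vanishes for small $t$ and is annihilated by $\mathcal B$. Each factor of $\mathcal B$ has uniqueness for the Cauchy problem on a line $t=\mathrm{const}$. This proves (18).

Let $\mathcal P$ be the $\|\cdot\|_*$-closed span of the squares of elementary solutions. By polarization, (16) and density, it contains $E_\eta E_{\eta'}$ for all $\eta,\eta'\in\mathcal A_0$. The same is true when $\eta\in\mathcal A_0$ and $\eta'\in\mathcal A$. Indeed, the second difference
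$$\eta'-2\eta'(\cdot-\ell)+\eta'(\cdot-2\ell)$$
lies in $\mathcal A_0$, and the contributions of the two translates tend to zero as $\ell\to\infty$, by dominated convergence.

Fix $\eta_0\in C_c^\infty$ with integral one and let $\eta_1$ be its derivative. By (17), the derivatives of $E_{\eta_1}$ up to order $n$ lie in $L^2(m)$. So their products with distant translates tend to zero in $L^1(m)$, and the same second difference shows that $E_{\eta_1}^2\in\mathcal P$.

Like every integrable function on a product, $\varkappa$ is an absolutely convergent sum of tensor products of elements of $\mathcal A$. Moreover $\mathcal A=\mathcal A_0\oplus\mathbb R\eta_0\oplus\mathbb R\eta_1$. Hence (16) and (18) give
$$g-c_0E_{\eta_0}^2-c_1E_{\eta_0}E_{\eta_1}\in\mathcal P\subset L^1(m)$$
for some constants $c_0,c_1$. Write $v=-yt$, so that $dm=dy\,dt$. As $t\to\infty$, we have $E_{\eta_0}\to\kappa(y)$ and $tE_{\eta_1}\to-\kappa'(y)$ uniformly. Integrability forces first $c_0=0$ and then $c_1=0$. The lemma is proved.

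**Lemma 5.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ with the following property. For every $\delta>0$ there exist $N$, a solution $e_0:\Pi\to\mathbb R^N$ of $\mathcal De_0=0$, and a linear map $g\mapsto w_g$ from scalar functions $g\in\mathcal X_{n-1}$ to $\mathbb R^N$-valued solutions of $\mathcal Dw=0$, such that*
$$\|e_0\|_n\le C,\qquad \big\||e_0|^2-1\big\|_n\le\delta,$$
$$\|w_g\|_n\le C(\varepsilon)\|g\|_0,\qquad \|\langle e_0,w_g\rangle-g\|_{n-2}\le\varepsilon\|g\|_{n-1}.$$

**Proof.** Identify $(u,v)$ with the affine map $\tau\mapsto v+t\tau$. Then $\Pi$ is a group, the fields $D,\partial$ are left invariant, and $d\gamma=dv\,dt/t^2$ is a left Haar measure. Put
$$(g*H)(z)=\int g(\gamma)H(\gamma^{-1}z)\,d\gamma=\int g(z\gamma^{-1})H(\gamma)\,dm(\gamma).$$
The first formula gives $\|g*H\|_n\le\|g\|_0\|H\|_*$. Let $g_1\ge0$ be a smooth function with $\int g_1\,dm=1$. The second formula shows that $\|g*g_1-g\|_j\le o(1)\|g\|_{j+1}$ as the support of $g_1$ shrinks to the identity.

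By Lemma 4, we can therefore choose elementary solutions $E_1,\dots,E_{l_0}$ and numbers $c_l$ such that $H=\sum c_lE_l^2$ satisfies
$$\|g*H-g\|_{n-2}\le\tfrac\varepsilon2\|g\|_{n-1}. \tag{19}$$
Rescale the $E_l$ and the $c_l$, keeping $H$ fixed, so that $\sum_l\int E_l^2\,dm=1$. By (17), the numbers $\sum_l\int|E_l^I|^2dm$ then do not depend on $\varepsilon$.

For $0<h<1$, let $\Delta=\{0\le v<h,\ 1\le t<e^h\}$, with Haar measure $|\Delta|$. For $i=(i_1,i_2)\in\mathbb Z^2$, let $\gamma_i$ be the map $\tau\mapsto e^{i_2h}(i_1h+\tau)$. The sets $\gamma_i\Delta$ tile $\Pi$. Take a large integer $M$, let $\bar i$ be the class of $i$ modulo $M$, and let $\mathbf b_{l,\bar i}$ be an orthonormal basis of $\mathbb R^N$, where $N=l_0M^2$. Define
$$e_0(z)=|\Delta|^{1/2}\sum_{l,i}E_l(\gamma_i^{-1}z)\,\mathbf b_{l,\bar i},\qquad w_g(z)=|\Delta|^{1/2}\sum_{l,i}c_l\,g(\gamma_i)\,E_l(\gamma_i^{-1}z)\,\mathbf b_{l,\bar i}.$$

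A left translate of $E_\eta$ corresponds to an affine image of $\eta$. So (15) provides a bounded $m$-integrable function that dominates $z\mapsto|E_l^I(\gamma z)|$ for all $l$, all $|I|\le n$ and all $\gamma$ in a fixed compact set. It follows that the sums
$$|\Delta|\sum_i|E_l^I(\gamma_i^{-1}z)|$$
are bounded uniformly in $z$ and $h$. Their tails, consisting of the terms with $\gamma_i^{-1}z$ outside a large compact set, are uniformly small. In particular $e_0$ and $w_g$ are solutions of class $C^n$.

Consider a scalar product of two derivatives of $e_0$ or $w_g$. Its diagonal terms form Riemann sums for the corresponding convolutions. By dominated convergence these sums converge as $h\to0$, uniformly in $z$ and in $\|g\|_1\le1$. For $\|g\|_0\le1$ they are bounded by $C(\varepsilon)$.

Each remaining term has indices $i\ne i'$ with $\bar i=\bar i'$. For large $M$, the element $\gamma_i^{-1}\gamma_{i'}$ then lies outside any prescribed compact set, so at least one of the two factors belongs to the tail. Hence, for fixed $h$, the sum of these terms tends to zero uniformly as $M\to\infty$.

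Choose first $h$ small and then $M$ large. Then $|e_0|^2$ is as close as we wish to $1$ in $\mathcal X_n$. Likewise $|e_0^I|^2$ is close to the constant $\sum_l\int|E_l^I|^2dm$, and $\langle e_0,w_g\rangle$ is close to $g*H$ in $\mathcal X_n$. Together with (19), this gives all four estimates. The lemma is proved.

## 6 Approximate Bäcklund pairs

**Lemma 6.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ with the following property. For every $\delta>0$ there exist $N$, a standard $U_0$ and a linear operator $\mathcal R:\mathcal X_{r+1}\to\mathcal X_{r+1}$ such that*
$$\|U_0\|_{r+2}\le C,\quad \|\Phi(U_0)\|_{r+1}\le\delta,\quad \|\mathcal R\|\le C(\varepsilon),\quad \|L\mathcal Rh-h\|_r\le\varepsilon\|h\|_{r+1}.$$

**Proof.** In this proof $\omega,\varphi,\psi,A,B,D_1,D_2$ are those of the model.

*Step 1. The length of $e$ controls the Gram matrix.* Let $\nabla$ be a metric connection in $\Pi\times\mathbb R^N$ whose curvature annihilates a section $e$. Write $\nabla_i=\nabla_{D_i}$ and put $\tilde f=\nabla_1e$, $f=-\nabla_2e$. Since $[D_1,D_2]=(B+kA)D_1+(A+kB)D_2$, the two equations
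$$\nabla_1f=-ke-B(\tilde f-kf),\qquad \nabla_2\tilde f=ke+A(f-k\tilde f) \tag{20}$$
are equivalent to each other. For $\nabla=d$ they reduce to $\mathcal De=0$, by (4). They imply
$$2\langle e,\tilde f\rangle=D_1|e|^2,\qquad 2\langle e,f\rangle=-D_2|e|^2,$$
$$\langle f,\tilde f\rangle=k|e|^2+D_1\langle e,f\rangle+B\langle e,\tilde f-kf\rangle,$$
$$(D_1-2kB)|f|^2=-2k\langle e,f\rangle-2B\langle f,\tilde f\rangle,$$
$$(D_2+2kA)|\tilde f|^2=2k\langle e,\tilde f\rangle+2A\langle f,\tilde f\rangle .$$
These five relations are linear in the Gram matrix of $(e,f,\tilde f)$, and $G_*$ satisfies them. The operators in the last two are multiples of $D_++2(a-1)$ and $D_-+2(b-1)$. By Lemma 2, every bounded symmetric matrix function $G$ satisfying the five relations obeys
$$\|G\|_{j-2}\le C\|G_{11}\|_j,\qquad 2\le j\le n. \tag{21}$$
All these computations also apply to first-order variations of $\nabla$ and $e$.

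*Step 2. The approximate solution.* Take $e_0$ from Lemma 5, with parameters $\varepsilon_2$ and $\delta_1$ to be chosen below. Let $W_0=(e_0,f_0,\tilde f_0)$ be the corresponding triple for $\nabla=d$, and let $G_0$ be its Gram matrix. By (21), $\|G_0-G_*\|_{n-2}\le C\delta_1$.

The Gram–Schmidt process gives a triple $W$ with Gram matrix $G_*$ and first vector $e_0/|e_0|$. It satisfies $\|W\|_{n-1}\le C$ and $\|W-W_0\|_{n-2}\le C\delta_1$. Choose an orthogonal matrix function $O$ taking $(\mathbf e,\mathbf f,\tilde{\mathbf f})$ to $W$, and put $\Omega_0=O^{-1}dO$.

We can choose $O$ so that the $\mathcal N$-block $\Gamma_0$ of $\Omega_0$ vanishes on $\partial_t$. The curvature of $\Gamma_0$ is quadratic in $O^{-1}dW$, so $\partial_t\Gamma_0(\partial_x)=O(t^{-2})$. After a further rotation of $\mathcal N$ depending only on $x$, we have $\Gamma_0(\partial_x)\to0$ as $t\to\infty$. Then $\Gamma_0=P_0\,dx/t$, where $P_0$ is bounded and $(D-1)P_0$ is quadratic in $O^{-1}dW$. Lemma 2 and induction on the order give $\|\Omega_0\|_{n-2}\le C$. Forms are always measured by their values on $D,\partial$. In particular, conjugation by $O$ or $O^{-1}$ is bounded on $\mathcal X_j$ for $j\le n-1$.

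An $\mathfrak{so}(N)$-valued 1-form $\Xi$ is determined linearly by two groups of components:

- its *fixed part* $\Xi\mathbf e$, $\Xi(D_1)\mathbf f$, $\Xi(D_2)\tilde{\mathbf f}$;
- its *free part*, consisting of the $\mathcal N$-components of $\Xi(D_1)\tilde{\mathbf f}$ and $\Xi(D_2)\mathbf f$, together with the $\mathcal N$-block.

The free part of the form (6) is $(X,Y,\Gamma)$, and its fixed part does not depend on $X,Y,\Gamma$. Define a standard $U_0$ by the free part of $\Omega_0$. By (20), the fixed parts of $\Omega_0$ and $\Omega(U_0)$ differ by $O(\delta_1)$. Hence
$$\|\Omega_0-\Omega(U_0)\|_{n-3}\le C\delta_1. \tag{22}$$
Since $\Omega_0$ is flat, the curvature computation in Lemma 1 gives $\|\Phi(U_0)\|_{n-4}\le C\delta_1$.

*Step 3. The approximate inverse.* Let $\|h\|_{r+1}\le1$. All the constructions that follow are linear in $h$.

Using (12) and Lemma 2, first choose variations of $R_\pm$ and then a variation of $\vartheta$ so as to produce the $R_\pm$- and $\vartheta$-components of $h$, up to an error $O(\delta_1)$. These variations, and their images under $L$, are bounded in $\mathcal X_{r+1}$. So we may assume that only the $X$-, $Y$- and $P$-components of $h$ are nonzero.

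From now on we vary only $X,Y,P,Q$. Such variations $V$ correspond to 1-forms $\dot\Omega$ with zero fixed part. By the proof of Lemma 1, the components of $LV$ are constant multiples of components of
$$d\dot\Omega+\Omega(U_0)\wedge\dot\Omega+\dot\Omega\wedge\Omega(U_0).$$
It is therefore enough to make this expression close to a given $\mathfrak{so}(N)$-valued 2-form $\mathfrak h$ with $\mathfrak h\,\mathbf e=0$ and $\|\mathfrak h\|_{r+1}\le C$. Mollify $\mathfrak h$ as in Lemma 5. At the cost of an error $\varepsilon_1$ in $\mathcal X_r$, we may assume that $\|\mathfrak h\|_{n-1}\le C(\varepsilon_1)$.

Put $\hat{\mathfrak h}=O\mathfrak hO^{-1}$ and $\Sigma=\big((D-1)^{-1}\hat{\mathfrak h}(D,\partial)\big)\,dx/t$. Then $\Sigma\in\mathcal X_{n-1}$, $d\Sigma=\hat{\mathfrak h}$ and $\hat{\mathfrak h}e_0=0$. Regard $\Sigma$ as a variation of the connection $d$. If $\dot e$ is a variation of $e_0$, the variations of the other two vectors are
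$$\dot{\tilde f}=D_1\dot e+\Sigma(D_1)e_0,\qquad \dot f=-D_2\dot e-\Sigma(D_2)e_0 .$$
The linearization of the first equation (20) has the form $\mathcal D\dot e=h'$, with a known right-hand side $h'\in\mathcal X_{n-2}$. Solve it by Lemma 3. Then put $g=\langle e_0,\dot e\rangle$ and replace $\dot e$ by $\dot e-w_g$. This gives a solution with
$$\|\dot e\|_{n-1}\le C(\varepsilon_1,\varepsilon_2),\qquad \|\langle e_0,\dot e\rangle\|_{n-2}\le\varepsilon_2C(\varepsilon_1).$$

Since $\hat{\mathfrak h}e_0=0$, Step 1 applies to first order. So the linearization of the second equation (20) holds too. By (21), the variation $\dot G$ of the Gram matrix satisfies $\|\dot G\|_{n-4}\le\varepsilon_2C(\varepsilon_1)$.

Regard $W_0$ and $\dot W=(\dot e,\dot f,\dot{\tilde f})$ as $N\times3$ matrices, and put $\dot W'=\dot W-\frac12W_0G_0^{-1}\dot G$. The matrix $W_0^T\dot W'$ is skew-symmetric. Hence there is a unique skew-symmetric $Z$ with $ZW_0=\dot W'$ whose block on the orthogonal complement of $W_0$ is zero. It satisfies $\|Z\|_{n-2}\le C(\varepsilon_1,\varepsilon_2)$. The form
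$$\Xi=O^{-1}(\Sigma+dZ)O$$
is then bounded by $C(\varepsilon_1,\varepsilon_2)$ in $\mathcal X_{n-3}$, and
$$d\Xi+\Omega_0\wedge\Xi+\Xi\wedge\Omega_0=\mathfrak h .$$

We estimate the fixed part of $\Xi$. Write
$$(\Sigma+dZ)W_0=\Sigma W_0+d(ZW_0)-Z\,dW_0 .$$
If $ZW_0$ were exactly $\dot W$, the definitions of $\dot f,\dot{\tilde f}$, equations (20) and their linearizations would give
$$(\Sigma+dZ)e_0=0,\qquad (\Sigma+dZ)(D_1)f_0=0,\qquad (\Sigma+dZ)(D_2)\tilde f_0=0 .$$
The errors come only from $\dot G$, its first derivatives, and $W-W_0$. So the $\mathcal X_{n-5}$-norm of the fixed part of $\Xi$ is at most $\varepsilon_2C(\varepsilon_1)+\delta_1C(\varepsilon_1,\varepsilon_2)$.

Let $V$ be the variation given by the free part of $\Xi$. Using (22) and $n-6=r$, we obtain
$$\|LV-h\|_r\le C\varepsilon_1+\varepsilon_2C(\varepsilon_1)+\delta_1C(\varepsilon_1,\varepsilon_2).$$
Define $\mathcal Rh$ as the sum of $V$ and the variation chosen at the beginning of this step. Choosing $\varepsilon_1$, $\varepsilon_2$ and $\delta_1$ small, in this order, gives the assertion. The lemma is proved.

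## 7 Solution of the fundamental equations

**Lemma 7.** *For every $\delta_0>0$ there exist $N$, a standard $U_0\in\mathcal X_r$ and $V$ with $\|V\|_r\le\delta_0$ such that $\Phi(U_0+V)=0$.*

**Proof.** Take $U_0$ and $\mathcal R$ from Lemma 6. By (11),
$$\Phi(U_0+V)=\Phi(U_0)+L_VV+\mathcal Q(V),\qquad L_V=L+\big(\lambda(V)-\lambda(0)\big)\partial .$$
Here $\lambda(V)$ is the diagonal matrix of speeds at $U_0+V$. The remainder $\mathcal Q$ contains no derivatives of $V$. In a small ball $\|V\|_r,\|V'\|_r\le\delta_0$ it satisfies
$$\|\mathcal Q(V)\|_r\le C\delta_0^2,\qquad \|\mathcal Q(V)-\mathcal Q(V')\|_{r-1}\le C\delta_0\|V-V'\|_{r-1}.$$

Let $T_V$ be the operator $T$ from (12) with speeds $\lambda(V)$, and put $M_V=KT_V^{-1}$. Lemma 2 applies to $T_V$ with $j=r$, and to $T_0$ with $j=r+1$. Since $K$ couples only different speeds, $M_V^2$ is bounded from $\mathcal X_{i-1}$ to $\mathcal X_i$ for $1\le i\le r$. For $V=0$ this also holds with $i=r+1$. Furthermore,
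$$T_V^{-1}-T_{V'}^{-1}=T_V^{-1}\big(\lambda(V')-\lambda(V)\big)\partial\,T_{V'}^{-1}. \tag{23}$$
Hence $M_V^2-M_0^2$ has norm at most $C\delta_0$ from $\mathcal X_{i+1}$ to $\mathcal X_i$, for $0\le i\le r$. It follows that
$$M_V^4-M_0^4=M_V^2(M_V^2-M_0^2)+(M_V^2-M_0^2)M_0^2$$
has norm at most $C\delta_0$ on each of $\mathcal X_{r-1}$ and $\mathcal X_r$. Also, $M_0^4$ is bounded from $\mathcal X_{r-1}$ to $\mathcal X_{r+1}$.

Put
$$\mathcal R_V=T_V^{-1}(1+M_V+M_V^2+M_V^3)+\mathcal RM_0^4,$$
where the first summand has zero $Q$-component. Since $L_VT_V^{-1}=1-M_V$,
$$L_V\mathcal R_V-1=M_0^4-M_V^4+(L\mathcal R-1)M_0^4+\big(\lambda(V)-\lambda(0)\big)\partial\,\mathcal RM_0^4 .$$
On both $\mathcal X_{r-1}$ and $\mathcal X_r$ this operator has norm at most $C\varepsilon+C(\varepsilon)\delta_0$. Fix $\varepsilon$ and then decrease $\delta_0$ so that this is at most $1/2$.

Then $\mathcal S_V=\mathcal R_V(L_V\mathcal R_V)^{-1}$ is a right inverse of $L_V$. It is bounded on both spaces by a constant $C_1$ independent of $N$, $\delta$ and $\delta_0$. By (23), after enlarging $C_1$, we also have
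$$\|(\mathcal S_V-\mathcal S_{V'})h\|_{r-1}\le C_1\|V-V'\|_{r-1}\|h\|_r .$$

We finish with the usual two-norm contraction argument for quasilinear hyperbolic systems, cf. [12]. Take $\delta_0$ small and then $\delta\le\delta_0^2$. The map
$$V\mapsto-\mathcal S_V\big(\Phi(U_0)+\mathcal Q(V)\big)$$
sends the ball $\|V\|_r\le\delta_0$ into itself and contracts the distance $\|V-V'\|_{r-1}$. The ball is complete in this distance, so the map has a fixed point. At this point $\Phi(U_0+V)=0$. The lemma is proved.

Thus, for some $N$, the fundamental equations (7)–(9) have a solution $U\in\mathcal X_r$ on the whole half-plane, with $(\vartheta,A,B)$ as close to $(0,A_0,B_0)$ as Lemma 1 requires. That lemma turns it into two complete Cartan surfaces related by a Bäcklund transformation with angle $\sigma$. This completes the proof of Theorem 1.

## References

1. Aminov Yu.A., Sym A., On Bianchi and Bäcklund transformations of two-dimensional surfaces in $E^4$, Math. Phys. Anal. Geom., 3, 75–89 (2000)
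2. Blanuša D., Über die Einbettung hyperbolischer Räume in euklidische Räume, Monatsh. Math., 59, 217–229 (1955)
3. Calderón A.P., Intermediate spaces and interpolation, the complex method, Studia Math., 24, 113–190 (1964)
4. Darboux G., Leçons sur la théorie générale des surfaces, vol. II, Gauthier-Villars, Paris (1889)
5. Feichtinger H.G., Gröchenig K., Banach spaces related to integrable group representations and their atomic decompositions I, J. Funct. Anal., 86, 307–340 (1989)
6. Gorkavyy V., On pseudospherical congruencies in $E^4$, Mat. Fiz. Anal. Geom., 10:4, 498–504 (2003)
7. Gorkavyy V., Bianchi congruences of two-dimensional surfaces in $E^4$, Sb. Math., 196:10, 1473–1493 (2005)
8. Gorkavyy V., Generalization of the Bianchi–Bäcklund transformation of pseudo-spherical surfaces (in Russian), Itogi Nauki i Tekhniki, Sovrem. Mat. Prilozh., Temat. Obzory, 126, 191–218 (2014)
9. Gorkavyy V., Nevmerzhitska O., A pseudo-spherical surface in $\mathbb R^4$ does not admit two different Bianchi transformations (in Russian), Proc. Intern. Geom. Center, 8:1 (2015), DOI 10.15673/2072-9812.1/2015.50150
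10. Guimarães F., A proper real analytic isometric embedding of $\mathbb H^2$ into $\mathbb R^4$ and smooth isometric immersions of $\mathbb H^n$ into $\mathbb R^{2n}$, arXiv:2612.45043
11. Hilbert D., Ueber Flächen von constanter Gaussscher Krümmung, Trans. Amer. Math. Soc., 2, 87–99 (1901)
12. Kato T., The Cauchy problem for quasi-linear symmetric hyperbolic systems, Arch. Rational Mech. Anal., 58, 181–205 (1975)
13. OpenAI, Smooth isometric immersions of closed surfaces into Euclidean four-space, preprint, github.com/openai/math (2026)
14. Rozendorn E.R., Realization of the metric $ds^2=du^2+f^2(u)\,dv^2$ in five-dimensional Euclidean space (in Russian), Dokl. Akad. Nauk ArmSSR, 30:4, 197–199 (1960)
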